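# Extrapolation without Blackwell Reducibility: How Many Attributes a Concept Modulation Model Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a concept modulation model with additive attribute potentials and Blackwell reducible mixing, $m+1$ observed attributes determine the feature laws under all $2^m$ combinations of $m$ interventions. Measurements that discard information fall outside this guarantee. We ask how many attributes must be observed when the mixing kernel is arbitrary. If each intervention has potential bounded by $\varepsilon$, we prove that the least number needed to predict every combination to a fixed accuracy in total variation is
$$\exp\Big\{(1+o(1))\,\tfrac14\,m\varepsilon^2\log(1/\varepsilon)\Big\}$$
as $\varepsilon\to0$ and $m\varepsilon^2\to\infty$. Uniformly random attributes attain this count, and one draw at each suffices to predict a given bounded statistic everywhere. The lower bound allows adaptively chosen attributes and exactly known feature laws. Downward-closed designs, which are optimal under Blackwell reducibility, need the fourth power of the optimal count. The main step is a lower bound on the rank needed to approximate a product channel in total variation, which is sharp to leading order in the exponent.

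## 1 Introduction

Extrapolation in conditional latent variable models concerns what a few observed conditions imply about the remaining ones. It matters most for combinations of interventions, which are too numerous to test. Structural assumptions help when interventions compose in a simple way at the latent level, provided that this structure survives measurement.

Yi, Lu, Squires and Ravikumar (2026) formulate the problem through *concept modulation models* (CMMs). An attribute changes the law of a latent concept, and a mixing kernel turns the concept into an observed feature. They describe the change by a log-density ratio, the *attribute potential*. Interventions on disjoint causal mechanisms have additive potentials. Their Theorem 3 then shows that the control and the $m$ single interventions determine every combination.

That result assumes *Blackwell reducibility* (Squires and Ravikumar, 2026): every mixing kernel is an embedding followed by one shared channel that is injective on the relevant laws. A viability score or a binary phenotype of a high-dimensional cell state does not have this form. For such a feature, additive latent effects can produce observed interactions of every order.

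In this paper, we keep additivity, remove all conditions on the mixing kernel, and ask what replaces the number $m+1$. Other guarantees for combinations observe the variables on which the interventions act (Bravo-Hermsdorff et al., 2023), or restrict the form of the response (Agarwal et al., 2023; Šola et al., 2026). To our knowledge, the count for unrestricted mixing has not been studied. Appendix A gives further comparisons and the sources of our techniques.

The answer is governed by $I\approx m\varepsilon^2/8$, which is the information, in nats, that the concept can carry about a random attribute. Counting distinguishable attributes suggests that about $e^I$ are needed. The correct number is much larger: it is $\binom{m}{\lceil I\rceil}^{1+o(1)}$.

We make three contributions.

- **An optimal design.** Uniformly random attributes achieve this count, through an explicit linear predictor that does not recover the concept (Theorem 2).
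- **A lower bound for every design.** No substantially smaller design suffices, even if it may use concept laws from outside the model (Theorem 3).
- **The cost of interaction bases.** Downward-closed designs, as used in Corollary 1 of Yi et al. (2026), have four times the optimal exponent (Theorem 1).

## 2 A lossy setting: Concept modulation models with arbitrary mixing

### 2.1 Preliminaries and notation

Spaces are standard Borel and logarithms are natural. We write $\|\cdot\|$ for the variation norm of a signed measure, so that $\mathrm{TV}(P,P')=\frac12\|P-P'\|$.

An attribute is a set $S\subseteq[m]$ of active interventions. We identify it with $a\in\mathcal A=\{\pm1\}^m$, where $a_i=1$ exactly when $i\in S$. For a vector $y$, put $y^U=\prod_{i\in U}y_i$, and let $ay$ be the coordinatewise product. The symbol $\mathbb E_a$ denotes the uniform average over $\mathcal A$.

A CMM consists of Markov kernels $(\mathbf Q,\mathbf B,\mathbf K)$ along $A\to\Lambda\to C\to X$. Its concept laws are $\mu_a=\mathbf{BQ}(\cdot\mid a)$, its feature laws are $P_a=\mathbf K\mu_a$, and its attribute potentials are $\Delta_{S,\varnothing}=\log(d\mu_S/d\mu_\varnothing)$. Two models are *feature equivalent* on a *design* $\mathcal A_o\subseteq\mathcal A$ if their feature laws agree there.

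### 2.2 Additive models and sufficient designs

**Definition 1.** The class $\mathcal M_\varepsilon$ consists of the CMMs whose concept laws are mutually absolutely continuous and satisfy, almost everywhere,
$$\Delta_{S,\varnothing}=\sum_{i\in S}\Delta_{\{i\},\varnothing}\quad(S\subseteq[m]),\qquad |\Delta_{\{i\},\varnothing}|\le\varepsilon\quad(i\in[m]).$$
The concept space, feature space and mixing kernel are unrestricted.

**Definition 2.** The *extrapolation gap* $\Gamma(a\mid\mathcal A_o)$ is the supremum of $\mathrm{TV}(P_a,P'_a)$ over pairs of models in $\mathcal M_\varepsilon$ that are feature equivalent on $\mathcal A_o$. A design is *$\delta$-sufficient* if $\Gamma(a\mid\mathcal A_o)\le\delta$ for every $a$. Let $N_\delta$ be the least size of such a design. Let $N^\downarrow_\delta$ be the least size of one that is closed under taking subsets.

Put $\rho=\tanh(\varepsilon/2)$ and
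$$I=\frac{m\rho^2}{2},\qquad \ell=\log\frac1{\rho^2},\qquad \eta=\frac{\log\ell}{\ell}+\frac{\log I}{\sqrt I}.\tag{1}$$

**Theorem 1 (Number of attributes needed).** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, whenever $\ell,I\ge C_\delta$,*
$$\Big|\frac{\log N_\delta}{I\ell}-1\Big|\le C_\delta\,\eta,\qquad \Big|\frac{\log N^\downarrow_\delta}{I\ell}-4\Big|\le C_\delta\,\eta .$$

No relation between $\ell$ and $I$ is required. For fixed small $\varepsilon$, the count is exponential in $m$. For fixed large $I$, it is polynomial in $m$, with degree close to $I$.

The proof reduces the whole class to one instance of our running example.

**Example 1 (Product models).** Let $\lambda$ be a symmetric law on $(-1,1)$ with second moment $\rho^2>0$, and define $I,\ell,\eta$ by (1). The *product model* has concept laws $\mu_a=L_a\,\lambda^{\otimes m}$, where
$$L_a(y)=\prod_{i=1}^m(1+a_iy_i).$$
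Its potentials are additive, with $\Delta_{\{i\},\varnothing}=\log\frac{1+y_i}{1-y_i}$. When $\lambda$ is uniform on $\{\pm\rho\}$, we call it the *two-point model*. This model lies in $\mathcal M_\varepsilon$, and the mutual information between a uniform attribute and its concept is $I(1+O(\rho^2))$.

For a subspace $V\subseteq L^1(\lambda^{\otimes m})$, write $\operatorname{dist}(L_a,V)=\inf_{g\in V}\|L_a-g\|_1$.

**Lemma 1 (Gaps are distances).**

1. *Fix the concept laws. The largest value of $\mathrm{TV}(P_a,P'_a)$ over pairs of mixing kernels that are feature equivalent on $\mathcal A_o$ is $\min_c\|\mu_a-\sum_{b\in\mathcal A_o}c_b\mu_b\|$. It is attained by binary features that are fair coins at every $b\in\mathcal A_o$.*
2. *Every model in $\mathcal M_\varepsilon$ has the same feature laws as the two-point model with some mixing kernel. Hence, for the two-point model,*
$$\Gamma(a\mid\mathcal A_o)=\operatorname{dist}\big(L_a,\operatorname{span}\{L_b:b\in\mathcal A_o\}\big).$$

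The functions $L_a$ are linearly independent, so exact extrapolation needs all $2^m$ attributes. This is why Definition 2 allows an error $\delta$.

## 3 Extrapolation via random attributes

We first show that a random design approximately spans all the concept laws.

**Theorem 2 (Random designs).** *Fix $\delta\in(0,1)$ and a product model with $\int y^4\,d\lambda\le4\rho^4$ and $\ell,I\ge C_\delta$. There is an integer $N$ with $\log N\le(1+C_\delta\eta)I\ell$ such that independent uniform attributes $b_1,\dots,b_N$ have the following properties.*

1. *With probability at least $1-2^{-m}$, every $L_a$ is within distance $\delta$ of $\operatorname{span}\{L_{b_t}\}$.*
2. *Fix any mixing kernel and any measurable $\phi:\mathcal X\to[-1,1]$, and observe one draw $X_t\sim P_{b_t}$ for each $t$. An estimator that knows only $m,\rho,\delta$ and $\phi$ recovers $\int\phi\,dP_a$ to within $\delta$ for all $a$ simultaneously, with probability at least $1-2^{-m}$.*

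*Proof sketch.* We approximate $L_a$ in $L^1$ by a damped expansion $\sum_{|U|\le r}w_{|U|}a^Uy^U$ of degree $r\approx I$. This expansion equals $\mathbb E_b[k(a,b)L_b]$, where
$$k(a,b)=\sum_{|U|\le r}w_{|U|}a^Ub^U.\tag{2}$$
The second moment of $k(a,\cdot)$ is at most $\binom m{\le r}$. A sample of about that size can therefore replace the average over $b$. Appendix C.2 has the full proof. ∎

## 4 A lower bound via change of density

### 4.1 Approximation by arbitrary subspaces

By Lemma 1, a design acts only through the subspace that it spans. We bound the dimension of every subspace that could serve.

**Theorem 3 (Dimension lower bound).** *There is an absolute constant $C$ such that the following holds for every product model with $\ell,I\ge C$. If $V\subseteq L^1(\lambda^{\otimes m})$ has dimension at most $\exp\{(1-12\eta)I\ell\}$, then*
$$\mathbb E_a\operatorname{dist}(L_a,V)\ge1-\frac{C}{(\log I)^2}.$$

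*Proof sketch.* We construct $G$ with $|G|\le1$ such that $G(ay)$ has mean close to one under $\mu_a$, yet has no Fourier terms in $a$ of degree up to some $r\approx I$. The integral operator with kernel $G(ay)$ has norm about $\beta=\binom mr^{-1/2}$ on $L^2$.

It remains to show that $G(a\,\cdot)$ nearly annihilates the $L^1$ unit ball of $V$ for most $a$. Put $n=\dim V$. After a change of density, an $L^2$ argument bounds the error by $n\beta$, which gives only half of the exponent. Hypercontractivity improves the factor $n$ to $n^{1/2+1/q}$ for large $q$, at a lower-order cost. Appendix C.3 has the full proof. ∎

**Remark 1.** The obstruction persists in three stronger settings.

- *Adaptive designs.* Answer every query with the law of a fair coin, and apply Lemma 1 to the resulting design.
- *Other experiments.* The space $V$ is arbitrary. In the two-point model, the experimenter may therefore pass any concept laws through the mixing kernel, including point masses.
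- *Injective kernels.* Modify both kernels from Lemma 1 to reveal the concept with a small probability $\theta$. Each becomes injective on laws, feature equivalence is preserved, and the gap is multiplied by $1-\theta$.

### 4.2 Downward-closed designs

A random design expands the concept laws around their average, and each intervention moves by about $\varepsilon/2$ from there. A downward-closed design expands around the control, where the displacement is about $\varepsilon$. Since $I$ is quadratic in the displacement, the exponent is multiplied by four.

Appendix C.4 proves this for all downward-closed designs. In a suitable model, such a design spans a subspace that is invariant under sign changes. Predicting the full combination is then as hard as predicting every attribute of a product model of twice the strength.

## 5 Applications: Consequences and examples

**Causal representation learning.** Suppose that $m$ interventions replace mechanisms on pairwise disjoint sets of nodes of a latent DAG, and that each changes the joint log-density by at most $\varepsilon$. The potentials are additive (Yi et al., 2026, Section 5), so our upper bounds hold without knowledge of the graph or the targets. Our lower bounds use models with no edges and one target per intervention. Theorem 1 therefore holds for this causal subclass as well.

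**Perturbation modeling.** Consider the latent mean shifts $\mu_S=\mathcal N(\sum_{i\in S}W_i,\mathrm{Id})$ of von Kügelgen et al. (2025), with unknown orthogonal vectors $W_i$ of length $\theta$. Under $\mathbb E_a\mu_a$, the potentials $\Delta_{\{i\},\varnothing}$ are independent, and each is an equal mixture of $\mathcal N(\pm\theta^2/2,\theta^2)$.

The variables $y_i=\tanh(\Delta_{\{i\},\varnothing}/2)$ give the same product model for every such $W$. As $\theta\to0$, it has $\rho\sim\theta/2$ and $\mathbb Ey_i^4/\rho^4\to3$. By Theorems 2 and 3 and the argument of Lemma 1, an arbitrary mixing kernel requires exactly
$$\exp\{(1+o(1))\tfrac14m\theta^2\log(1/\theta)\}$$
attributes as $\theta\to0$ and $m\theta^2\to\infty$.

**Low-rank approximation of correlated strings.** In the two-point model, attribute and concept form a pair of $\rho$-correlated binary strings. Theorems 2 and 3 show that the least rank of a real matrix within $\ell^1$ distance $\delta$ of their joint law has logarithm $(1+o(1))\,m\rho^2\log(1/\rho)$. For small $\rho$, this rate lies strictly between two classical ones. The mutual information is about $\rho^2/2$ per coordinate. The rate for nonnegative factorizations is Wyner's common information, about $\rho$ per coordinate (Wyner, 1975; Cuff, 2013).

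## 6 Discussion

Additive potentials support approximate extrapolation even when no latent transition links the competing models. The price is a design of size about $\binom m{\lceil I\rceil}$. Dense random combinations attain it, whereas downward-closed designs do not.

Theorem 1 identifies the exponent to leading order for weak interventions. For $\varepsilon$ bounded below, monotonicity of $\mathcal M_\varepsilon$ gives $\log N_\delta=\Theta(m)$, but we do not determine the constant.

Our upper bounds also use exact additivity. Theorem 4 of Yi et al. (2026) allows additivity up to normalizing constants. Our lower bounds apply to that larger class, and its exact count remains open.

## Appendix A. Related works

### A.1 Extrapolation

Yi et al. (2026) is the closest work and supplies our framework. Its guarantees are exact and pass through a latent transition. Agarwal et al. (2023) assume low rank and Fourier sparsity. Šola et al. (2026) extrapolate from axis-aligned data using ridge functions with pre-additive noise. Our response may be any bounded function of the concept.

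### A.2 Smooth functions on the cube

In the two-point model, $a\mapsto\int\phi\,dP_a$ is a bounded function smoothed by the noise operator. The low-degree algorithm of Linial et al. (1993) learns it in mean square from polynomially many samples. That guarantee can fail at individual attributes, including those with the largest response. Our predictor is a damped version of their algorithm, analyzed at every attribute. Gopalan et al. (2016) reconstruct Boolean functions of low sensitivity from Hamming balls, which is a different notion of smoothness.

### A.3 Sources of the techniques

The reduction in Lemma 1(2) is the domination by randomized response familiar from differential privacy (Kairouz et al., 2015). The critical degree $I$ is classical in the Gaussian limit, where polynomials of degree $r$ weighted by $e^{-x^2/2}$ live on $|x|\le\sqrt{2r}$ (Mhaskar and Saff, 1985). The sampling step is Maurey's empirical method (Pisier, 1981).

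Testing a matrix against a function with no low-degree terms is standard for entrywise approximate rank (Razborov, 2003; Sherstov, 2011). In that setting the approximating matrix has bounded entries, whereas ours is controlled only in $L^1$. Lemma 4 handles this difficulty, without losing the constant in the exponent, by combining the change of density of Lewis (1978) with an $L^2\to L^q$ estimate.

## Appendix B. Preliminaries

We use three standard facts.

**Hypercontractivity (Bonami, 1970).** If $F:\{\pm1\}^m\to\mathbb R$ has degree at most $d$ and $q\ge2$, then $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ under the uniform measure.

**Change of density (Lewis, 1978).** Every $n$-dimensional subspace of $L^1$ of a probability space has a basis $g_1,\dots,g_n$ such that $w=(\frac1n\sum_jg_j^2)^{1/2}$ satisfies
$$\mathbb Ew=1,\qquad \mathbb E[g_jg_k/w]=\mathbf 1\{j=k\}.\tag{3}$$
Quotients are read as zero where $w=0$.

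**The Fejér–Korovkin kernel.** For an integer $d\ge0$, let $\gamma_0,\dots,\gamma_d$ be proportional to $\sin\frac{(j+1)\pi}{d+2}$, with $\sum_j\gamma_j^2=1$. For $v=e^{i\omega}$, put $J_d(v)=|\sum_j\gamma_jv^j|^2$, and let $\oint$ denote the average over $\omega\in[-\pi,\pi]$.

Then $J_d\ge0$ contains only the powers $v^{-d},\dots,v^d$, and $\oint J_d=1$. Parseval's identity gives $\oint|1-v|^2J_d=2-2\cos\frac\pi{d+2}$. Since $|\omega|\le\frac\pi2|1-v|$,
$$\oint\omega^2J_d\le\frac{\pi^4}{4(d+2)^2}.\tag{4}$$

## Appendix C. Proofs

### C.1 Proof of Lemma 1

*Part 1.* Markov kernels contract the variation norm. For any coefficients $c_b$, both $P_a$ and $P'_a$ are therefore within $\|\mu_a-\sum_bc_b\mu_b\|$ of the common measure $\sum_bc_bP_b=\sum_bc_bP'_b$. This proves the upper bound.

All the concept laws have densities with respect to $\bar\mu=\mathbb E_a\mu_a$. By the Hahn–Banach theorem in $L^1(\bar\mu)$, there is $f$ with $|f|\le1$ such that $\int f\,d\mu_b=0$ for $b\in\mathcal A_o$ and $\int f\,d\mu_a$ equals the stated minimum. The two kernels $\Pr(X=1\mid c)=(1\pm f(c))/2$ attain the bound.

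*Part 2.* We use the following rounding fact.

> **(R)** Let $\xi_1,\dots,\xi_m$ be functions of a random concept $C$, with $|\xi_i|\le\theta$ and $\mathbb E\xi^U=0$ for all $U\ne\varnothing$. Given $C$, draw independent $Z_i\in\{\pm\theta\}$ with means $\xi_i$. Then $\mathbb E[Q(Z)\mid C]=Q(\xi)$ for every multi-affine polynomial $Q$, and $Z$ is uniform on $\{\pm\theta\}^m$.

The first assertion follows from conditional independence. It gives $\mathbb EZ^U=0$ for all $U\neq\varnothing$, which is the second.

Take a model in $\mathcal M_\varepsilon$ and put $R_i=\exp\Delta_{\{i\},\varnothing}$. Additivity gives $d\bar\mu/d\mu_\varnothing=\prod_i(1+R_i)/2$. Hence
$$\frac{d\mu_a}{d\bar\mu}=L_a(\xi),\qquad \xi_i=\frac{R_i-1}{R_i+1}\in[-\rho,\rho].$$
Each $\mu_a$ has mass one, so $\sum_Ua^U\int\xi^U\,d\bar\mu=1$ for every $a$. Thus (R) applies with $C\sim\bar\mu$ and $\theta=\rho$. For measurable $D$,
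$$\mu_a(D)=\mathbb E[\mathbf 1_D(C)L_a(Z)]=\sum_z2^{-m}L_a(z)\Pr(C\in D\mid Z=z).$$
So the concept laws arise from the two-point model through a kernel that does not depend on $a$. Composing it with $\mathbf K$ proves the first claim, and Part 1 gives the second. ∎

### C.2 Proof of Theorem 2

Unmarked expectations and norms refer to $\lambda^{\otimes m}$.

**Lemma 2 (Damped expansion).** *Suppose that $\int y^4d\lambda\le4\rho^4$, $\rho\le1/8$ and $I\ge64$. Put*
$$s=\rho+I^{-1/2},\qquad r=\lceil I+5Is+s^{-1}\log(I/\delta)\rceil,\qquad w_j=\Pr(j+2Z\le r),$$
*where $Z$ is Poisson with mean $I/2$. Then $\widehat L_a=\sum_{|U|\le r}w_{|U|}a^Uy^U$ satisfies $\|L_a-\widehat L_a\|_1\le\delta/2$.*

*Proof.* Consider the entire $L^1$-valued function
$$\Phi(v)=e^{I(v^2-1)/2}\prod_i(1+va_iy_i).$$
We have $\Phi(1)=L_a$. The first factor is the generating function of $2Z$, so the Taylor polynomial of $\Phi$ of degree $r$, evaluated at $1$, is $\widehat L_a$.

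For complex $z$, we have $|1-z^2|\le\frac12(1+|1-z^2|^2)=1-\operatorname{Re}z^2+\frac12|z|^4$. Therefore
$$\Big(\frac{|1+z|+|1-z|}2\Big)^2=\frac{1+|z|^2+|1-z^2|}2\le1+(\operatorname{Im}z)^2+\frac{|z|^4}4 .$$
Using $\sqrt{1+x}\le1+x/2$ and the symmetry of $\lambda$, we obtain
$$\mathbb E|1+va_iy_i|\le1+\tfrac12\rho^2(\operatorname{Im}v)^2+\tfrac12\rho^4|v|^4.$$
Note that $\frac12\operatorname{Re}v^2+(\operatorname{Im}v)^2=\frac12|v|^2$ and $\rho\le s\le\frac14$. On the circle $|v|=e^s$, independence gives
$$\|\Phi(v)\|_1\le\exp\{\tfrac12I(e^{2s}-1)+I\rho^2e^{4s}\}\le\exp\{Is+5Is^2\}.$$
By Cauchy's estimates,
$$\|L_a-\widehat L_a\|_1\le e^{Is+5Is^2}\sum_{j>r}e^{-sj}\le\frac{e^{Is+5Is^2-sr}}s\le\frac\delta{Is}\le\frac\delta8 .\qquad∎$$

*Proof of Theorem 2.* Take $r$ and $w_j$ from Lemma 2, and define $k$ by (2). Orthogonality of the characters $b^U$ gives
$$\mathbb E_b[k(a,b)L_b]=\widehat L_a,\qquad \mathbb E_b\,k(a,b)^2\le D:=\binom m{\le r}.$$
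Also $\|L_b\|_2^2=(1+\rho^2)^m\le e^{2I}$ for every $b$. Use $2m+1$ independent batches, each of $N_0=\lceil64De^{2I}/\delta^2\rceil$ attributes.

For Part 1, fix $a$ and one batch. The expected squared $L^2$ distance from $N_0^{-1}\sum_tk(a,b_t)L_{b_t}$ to $\widehat L_a$ is at most $De^{2I}/N_0\le\delta^2/64$. The $L^1$ distance therefore exceeds $\delta/2$ with probability at most $1/16$. The probability that some $a$ fails in every batch is at most $2^m16^{-2m-1}\le2^{-m}$. Lemma 2 completes Part 1.

For Part 2, compute $N_0^{-1}\sum_tk(a,b_t)\phi(X_t)$ in each batch. Its bias is at most $\|L_a-\widehat L_a\|_1\le\delta/2$, and its variance is at most $D/N_0\le\delta^2/64$. Its error thus exceeds $\delta$ with probability at most $1/16$. The median over batches fails with probability at most $2^{2m+1}16^{-m-1}\le4^{-m}$. A union bound over $a$ proves Part 2.

Finally, $I\le r\le I(1+O_\delta(\eta))$ and $m/I=2e^\ell$. Hence $\log D\le r\log(em/r)\le r(\ell+2)$. For $N=(2m+1)N_0$, we get
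$$\log N\le r(\ell+2)+2I+O_\delta(\ell+\log I)=(1+O_\delta(\eta))I\ell.\qquad∎$$

### C.3 Proof of Theorem 3

In this subsection, $\ell$ and $I$ exceed a large absolute constant, and all implied constants are absolute.

For bounded $G$, write $G(ay)=\sum_Ua^UG_U(y)$. The function $G_U$ is odd in each coordinate in $U$ and even in the others. Since $\lambda$ is symmetric, the $G_U$ are pairwise orthogonal.

**Lemma 3 (A test without low-degree terms).** *Put $\sigma=1-1/\ell$ and $r=\lfloor(1-2/\ell)I-\sqrt I\log I\rfloor$. There is a real function $G$ with $|G|\le1$ such that*

1. *$G_U=0$ for $|U|\le r$;*
2. *$\|G_U\|_2\le\sigma^{|U|}\binom m{|U|}^{-1/2}$ for every $U$;*
3. *$\mathbb E[G(ay)L_a(y)]\ge1-O((\log I)^{-2})$ for every $a$.*

*Proof.* For real $|t|\le\frac12$, define
$$h_\sigma(t,v)=\frac{v(1-t^2)+\sigma t(1-v^2)}{1-t^2v^2}=\frac{1+\sigma}2\cdot\frac{v+t}{1+tv}+\frac{1-\sigma}2\cdot\frac{v-t}{1-tv}.$$
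This function is analytic for $|v|<2$. The second expression shows that its modulus is at most one on the unit circle. Write $t_i=y_i/2$, and put
$$\kappa=2(2\sigma-1)\,\mathbb E\frac{t_1^2}{1-t_1^2},\qquad p=\lceil m\kappa\rceil,\qquad d=p-r-1.$$
Then $\kappa=O(\rho^2)$ and $m\kappa\ge(1-2/\ell)I$, so $d+1\ge\sqrt I\log I$. Define
$$G(y)=\operatorname{Re}\oint v^{p-m}J_d(v)\prod_{i=1}^mh_\sigma(t_i,v).\tag{5}$$
Since $\oint J_d=1$, we have $|G|\le1$.

*Property 1.* The even part of $h_\sigma$ in $t$ vanishes at $v=0$. The integrand for $G_U$ has $m-|U|$ such factors. Every power in its Laurent expansion is therefore at least
$$(p-m)-d+(m-|U|)=r+1-|U|.$$
For $|U|\le r$ there is no constant term, and the integral vanishes.

*Property 2.* Let $G'$ be given by (5) with $h_1$ in place of $h_\sigma$, and with the same $p$ and $d$. Then $|G'|\le1$ and $G_U=\sigma^{|U|}G'_U$. The function $G'$ is invariant under permutations of the coordinates, so $\|G'_U\|_2$ depends only on $|U|$. Now use $\sum_U\|G'_U\|_2^2\le1$.

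*Property 3.* By symmetry we may take $a=(1,\dots,1)$. For $v=e^{i\omega}$, put $\chi(v)=v^{-1}\mathbb E[(1+y_1)h_\sigma(t_1,v)]$. Since $1+y_1$ is a probability density, $|\chi|\le1$. Removing the terms that are odd in $t_1$ gives
$$\chi(v)=1+(v-v^{-1})\,\mathbb E\frac{t_1^2(v-2\sigma)}{1-t_1^2v^2}.$$
The map $v\mapsto(v-2\sigma)/(1-t^2v^2)$ is bounded and Lipschitz on the circle, uniformly in $|t|\le\frac12$. Hence, uniformly for $|\omega|\le\pi$,
$$\chi(e^{i\omega})=1-i\kappa\omega+O(\rho^2\omega^2)=e^{-i\kappa\omega}+O(\rho^2\omega^2).$$
Both $\chi$ and $e^{-i\kappa\omega}$ have modulus at most one, so $|\chi^m-e^{-im\kappa\omega}|=O(I\omega^2)$. As $0\le p-m\kappa<1$, this gives $\operatorname{Re}(v^p\chi^m)\ge1-O(I\omega^2)$. By (4),
$$\mathbb E[GL_a]=\oint\operatorname{Re}(v^p\chi^m)J_d\ge1-O\Big(\frac I{(d+2)^2}\Big)\ge1-O\big((\log I)^{-2}\big).\qquad∎$$

**Lemma 4 (Testing a subspace of $L^1$).** *Let $V\subseteq L^1$ have dimension $n\ge1$, and let $\tau\ge1$. There is an event $E$ with $\Pr(E^c)\le1/\tau$ and the following property. Let $q\ge2$, and let $H(a,y)$ be a bounded kernel whose operator $(Th)(a)=\mathbb E[H(a,\cdot)h]$ satisfies $\|Th\|_q\le\beta\|h\|_2$. Then*
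$$\mathbb E_a\sup_{g\in V,\ \|g\|_1\le1}\big|\mathbb E[H(a,\cdot)\mathbf 1_E\,g]\big|\le\sqrt\tau\,\beta\,n^{1/2+1/q}.$$

*Proof.* Take $g_j$ and $w$ from (3), and let $E=\{w\le\tau\}$. Markov's inequality bounds $\Pr(E^c)$. Put $k_z=\sum_jg_j(z)g_j/w(z)$. By (3) and Cauchy–Schwarz,
$$g=\mathbb E_z[g(z)k_z]\quad(g\in V),\qquad |k_z|\le nw,\qquad \|\mathbf 1_Ek_z\|_2^2\le\tau\,\mathbb E[k_z^2/w]\le\tau n,$$
where $z\sim\lambda^{\otimes m}$. The first two relations show that $|g|\le nw$ whenever $g\in V$ and $\|g\|_1\le1$.

Let $\psi(a,z)=T(\mathbf 1_Ek_z)(a)$. For such $g$, Hölder's inequality gives
$$\big|\mathbb E[H(a,\cdot)\mathbf 1_Eg]\big|^q=\big|\mathbb E_z[g(z)\psi(a,z)]\big|^q\le\mathbb E_z\big[|g(z)|\,|\psi(a,z)|^q\big]\le n\,\mathbb E_z\big[w(z)|\psi(a,z)|^q\big].$$
The right side does not depend on $g$, and its average over $a$ is at most $n(\beta\sqrt{\tau n})^q$. Jensen's inequality finishes the proof. ∎

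*Proof of Theorem 3.* The case $V=\{0\}$ is immediate, so let $n=\dim V\ge1$. Take $G$ from Lemma 3, and take $E$ from Lemma 4 with $\tau=I$. Define
$$e_a=\sup_{g\in V,\ \|g\|_1\le1}\big|\mathbb E[G(ay)\mathbf 1_E\,g]\big|.$$
Split $G(ay)=\sum_Ua^UG_U(y)$ into the terms with $r<|U|\le3I$ and those with $|U|>3I$. Call the corresponding operators $T_1$ and $T_2$. By Parseval's identity and Bessel's inequality, the $L^2\to L^2$ norm of each is at most the largest $\|G_U\|_2$ among its terms.

*Degrees up to $3I$.* For $r<j\le3I$, we have $\binom mj\ge(m/(3I))^r\ge e^{r(\ell-1)}$. The function $T_1h$ has degree at most $3I$. Hypercontractivity with $q=\ell$ gives
$$\|T_1\|_{2\to\ell}\le\ell^{3I/2}e^{-r(\ell-1)/2}.$$
By Lemma 4, the contribution of $T_1$ to $\mathbb E_ae_a$ has logarithm at most
$$\tfrac12\log I+\big(\tfrac12+\tfrac1\ell\big)\log n+\tfrac32I\log\ell-\tfrac12r(\ell-1).$$
We have $\log n\le(1-12\eta)I\ell$, together with
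$$r(\ell-1)\ge I\ell-3I-\ell\sqrt I\log I-\ell,\qquad \eta I\ell=I\log\ell+\ell\sqrt I\log I.$$
The logarithm is therefore at most $-6\eta I\ell+5\eta I\ell\le-I$.

*Degrees above $3I$.* For $3I<j\le m/2$, we have $\binom mj\ge(m/(4I))^{3I}=(e^\ell/2)^{3I}$. For $j>m/2$, we have $\sigma^j\le\exp(-Ie^\ell/\ell)$. Thus $\|T_2\|_{2\to2}\le e^{-5I\ell/4}$. By Lemma 4 with $q=2$, the contribution of $T_2$ is at most $\sqrt I\,ne^{-5I\ell/4}\le e^{-I}$.

*Conclusion.* We have shown that $\mathbb E_ae_a\le2e^{-I}$. By the Hahn–Banach theorem, there is $u_a$ with $\|u_a\|_\infty\le e_a$ such that $G(a\,\cdot)\mathbf 1_E-u_a$ annihilates $V$. This function is bounded by $1+e_a$. Writing $x_a=\mathbb E[G(ay)\mathbf 1_EL_a]\le1$, we obtain
$$\operatorname{dist}(L_a,V)\ge\frac{x_a-e_a}{1+e_a}\ge x_a-2e_a\ge\mathbb E[G(ay)L_a]-\mathbb E[\mathbf 1_{E^c}L_a]-2e_a.$$
Average over $a$ and use $\mathbb E_aL_a=1$. The result is at least $1-O((\log I)^{-2})-1/I-4e^{-I}$, as required. ∎

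### C.4 Proof of Theorem 1

*Arbitrary designs.* By Lemma 1(2), it suffices to consider the two-point model. Theorem 2 gives the upper bound on $N_\delta$. A design of size at most $\exp\{(1-12\eta)I\ell\}$ has average gap at least $1-C/(\log I)^2$ by Theorem 3. This exceeds $\delta$ when $I\ge C_\delta$, which gives the lower bound.

For downward-closed designs, put
$$\rho_-=1-e^{-\varepsilon}=\frac{2\rho}{1+\rho},\qquad \rho_+=e^\varepsilon-1=\frac{2\rho}{1-\rho}.$$
The corresponding parameters in (1) satisfy $I_\pm=4I(1+O(\rho))$, $\ell_\pm=\ell-O(1)$ and $\eta_\pm=O(\eta)$.

*Lower bound on $N_\delta^\downarrow$.* Let $\mu_\varnothing$ be uniform on $\{\pm\rho_-\}^m$, and let $d\mu_S/d\mu_\varnothing=\prod_{i\in S}(1+y_i)$. This model lies in $\mathcal M_\varepsilon$. For a downward-closed design $\mathcal H$, the observed densities span
$$V=\operatorname{span}\{y^T:T\in\mathcal H\}.$$
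Every sign change $y\mapsto ay$ preserves both $V$ and the $L^1$ norm. Hence $\operatorname{dist}(L_a,V)$ is the same for all $a$.

For $a=(1,\dots,1)$, the function $L_a$ is the density of $\mu_{[m]}$. If $\mathcal H$ is $\delta$-sufficient, Lemma 1(1) therefore shows that the common distance is at most $\delta$. Theorem 3, applied with $\rho_-$, gives
$$\log|\mathcal H|\ge(1-12\eta_-)I_-\ell_-=(4-O(\eta))I\ell.$$

*Upper bound on $N_\delta^\downarrow$.* Take $r$ and $w_j$ from Lemma 2 for the two-point model with parameter $\rho_+$, and put
$$Q(z)=\prod_i(1+z_i)-\sum_{|U|\le r}w_{|U|}z^U.$$
Fix a model in $\mathcal M_\varepsilon$ and a target $S$. Set $\xi_i=\exp(\Delta_{\{i\},\varnothing})-1$ for $i\in S$, and $\xi_i=0$ otherwise. Then $|\xi_i|\le\rho_+$. For $U\subseteq S$, additivity gives
$$\xi^U\mu_\varnothing=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\mu_T.$$
In particular, $\int\xi^U\,d\mu_\varnothing=0$ for every $U\ne\varnothing$. By (R), Jensen's inequality and Lemma 2, we get $\int|Q(\xi)|\,d\mu_\varnothing\le\delta/2$. Equivalently,
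$$\Big\|\mu_S-\sum_{U\subseteq S,\ |U|\le r}w_{|U|}\sum_{T\subseteq U}(-1)^{|U\setminus T|}\mu_T\Big\|\le\frac\delta2.$$

The coefficients do not depend on the model, and mixing contracts the norm. The design $\{T:|T|\le r\}$ is therefore $\delta$-sufficient. It is downward closed, and $r=(4+O_\delta(\eta))I$. Its size has logarithm at most $r\log(em/r)=(4+O_\delta(\eta))I\ell$. ∎
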